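\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathcal{R}}
\DeclareMathOperator{\med}{median}
\begin{document}

\title{The Cost of Linear KPIs in Real-Time Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advertisers judge a campaign by its cost per impression or per acquisition, but it is easier to maximize the expected number of impressions or acquisitions. Fernandez-Tapia, Gu\'eant and Lasry recommended this substitution without measuring what it loses. We measure the loss in their Poisson model, with a hard budget and arbitrary, possibly time-dependent, price distributions. The cost is the budget divided by one plus the count. Let $n$ be the maximal expected count and $\bar\nu$ the largest conversion rate. In second-price, first-price and soft-floor auctions, maximizing the expected count minimizes the expected cost up to a factor $1+\bar\nu/n$, and this bound is asymptotically attained. For impressions bought in second-price auctions, the factor is $1+O(n^{-5/4}\sqrt{\log n})$, with a universal constant. The exponent $5/4$ is optimal when prices may depend on time, and it falls to $1$ in first-price auctions. The main tool is a stability theorem for second-price auctions: strategies within one impression of the optimal mean buy the same number of impressions up to $O(n^{1/4}\sqrt{\log n})$ in $L^1$.
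\end{abstract}

\section{Introduction}

A company that buys advertising through Real-Time Bidding hands a budget to a trading desk, which spends it over a long sequence of auctions. At the end, the desk reports a key performance indicator (KPI). The usual ones are ratios: the cost per thousand impressions (CPM), per click (CPC), or per acquisition (CPA).

Fernandez-Tapia, Gu\'eant and Lasry \cite{fgl} model the auctions by marked Poisson processes and maximize the expected number of impressions or conversions. Because this criterion is linear, the optimal bid depends only on the time and on the remaining cash. They point out in \cite[Section 3.3.3]{fgl} that, for a given expenditure, the CPM calls for minimizing the expected \emph{inverse} of the count, and that their reduction of dimension then fails. They advise keeping the linear criterion. The question we address is how much a desk loses by following this advice while being judged on the ratio.

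Maximizing the number of impressions in second-price (Vickrey) auctions is the dynamic and stochastic knapsack problem with equal rewards, which goes back to Coffman, Flatto and Weber \cite{cfw}. Risk-sensitive bidding rules have been designed, for instance, in \cite{fd,zzr}. Our question is about the risk carried by the risk-neutral rule, and two papers are close to it. Arlotto, Gans and Steele \cite{ags} proved, for a class of decision problems that includes the knapsack problem, that the variance of the optimal count is at most its mean. Arlotto, Kuo and Xie \cite{akx} recently proved that the optimal policy and a re-solving heuristic obey the same central limit theorem. They work in discrete time, with a fixed budget and identically distributed prices whose law is regular near zero. They pass from one policy to the other by showing that both are within a logarithm of a prophet who knows all prices \cite{ax}. For general distributions this route is closed. Gaps to the prophet can be polynomial in related allocation problems \cite{bkk,zhang}, and in our model the gap can be as large as the fluctuations of the count (Section \ref{sec:sharp}). We know of no earlier bound on the loss in CPM or CPA.

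We compare strategies directly with one another, under no assumption on the price distributions. Several tools are borrowed: convex ordering by stochastic calculus \cite{kmp}, Hoeffding's comparison of Bernoulli sums \cite{hoeffding}, martingale multipliers \cite{rw}, and the truncation behind Burkholder's weak-type bound for square functions \cite{burkholder}.

In Section 2, we treat several sources, conversions and all the auction formats of \cite{fgl}. We show that the optimal count is dominated by a Poisson variable in the convex order, which extends the variance bound of \cite{ags} in this model. We also show that no strategy beats an explicit Bernoulli sum on any convex nonincreasing KPI. The relative loss in CPA is therefore at most $\bar\nu/n$, where $n$ is the optimal expected count and $\bar\nu$ the largest conversion rate.

In Section 3, we prove our main result: for impressions in Vickrey auctions, the relative loss is $O(n^{-5/4}\sqrt{\log n})$ uniformly over all markets. In Section 4, we build Vickrey markets with time-dependent prices where it is at least of order $n^{-5/4}$, and time-homogeneous first-price markets where it is of order $1/n$.

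\section{A model for cost-based KPIs}

\subsection{The modeling framework}

\emph{Auctions:}

Over $[0,T]$, a trader receives requests from $J$ independent sources. Requests from source $j$ form a Poisson process with a bounded deterministic intensity $\lambda^j_t$. A request at time $t$ carries an independent price to beat $p>0$, with law $F^j_t$ depending measurably on $t$. The bid $b$ wins if $b\ge p$, and the payment is then
$$q^j(b,p)=\min\big(b,\max(p,\phi^j)\big).$$
The case $\phi^j=0$ is a Vickrey auction, $\phi^j=\infty$ is a first-price auction, and other values are soft floors. Hard floors are atoms of $F^j_t$. The market is \emph{time-homogeneous} if $\lambda^j_t$ and $F^j_t$ do not depend on $t$.

\emph{Cash, inventory and conversions:}

The remaining cash $S_t$ starts at $\bar S$ and decreases by each payment. A strategy $b$ consists of predictable bids $b^j_t\in[0,S_{t-}]$. Thus we impose the budget exactly, as in the appendix of \cite{fgl}. An impression from source $j$ converts independently with probability $\nu^j$, and we set $\bar\nu=\max_j\nu^j$. We write $I^b_t$ and $C^b_t$ for the numbers of impressions and conversions. Counting impressions is the special case where every $\nu^j$ equals $1$.

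\emph{The linear problem:}

Let $V(t,S)$ be the maximal expected number of conversions on $[t,T]$ with cash $S$, and assume that $n=V(0,\bar S)$ is positive. We use the standard facts of dynamic programming with bounded intensities. The function $V$ is Lipschitz in $t$, nondecreasing and right-continuous in $S$, vanishes at $t=T$, and solves
\begin{equation}\label{hjb}
-\partial_tV(t,S)=\sum_{j}\lambda^j_t\max_{b\in[0,S]}\int_{(0,b]}\big(\nu^j-d(q^j(b,p))\big)F^j_t(dp),
\end{equation}
where $d(q)=V(t,S)-V(t,S-q)$. A strategy maximizes $\E[C^b_T]$ if and only if its bids attain the right-hand side $dt\otimes d\Pp$-almost everywhere. We call such a strategy \emph{linear-optimal}. We fix any one of them and denote its counts by $C^*$ and $I^*$.

\emph{The nonlinear problem:}

As in \cite[Section 3.3.3]{fgl}, the numerator of the ratio is fixed at $\bar S$. With positive probability no request arrives, so $\E[1/C^b_T]$ is infinite for every strategy. We therefore use $\bar S/(1+C^b_T)$. The \emph{relative loss} of the linear-optimal strategy is
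$$\Rr=\frac{\E\big[(1+C^*_T)^{-1}\big]}{\inf_b\E\big[(1+C^b_T)^{-1}\big]}-1 .$$
The infimum is over all strategies, including those that react to past conversions.

\subsection{A bound for every convex KPI}

For $v\ge0$, let $\Pi_v$ be a Poisson variable with mean $v$. Let $\Gamma_v$ be a sum of independent Bernoulli variables with total mean $v$: $\lfloor v/\bar\nu\rfloor$ of them have parameter $\bar\nu$, and one more carries the remainder.

\begin{Theorem}\label{th1}
In every market of Section 2.1:
\begin{itemize}
\item[(i)] $\E[g(C^*_T)]\le\E[g(\Pi_n)]$ for every convex $g:\mathbb N\to\mathbb R$ of at most polynomial growth;
\item[(ii)] $\E[g(C^b_T)]\ge\E[g(\Gamma_n)]$ for every convex nonincreasing $g$ and every strategy $b$;
\item[(iii)] $\Rr\le\bar\nu/n$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $u(c,v)$ be convex and locally Lipschitz in $v$, with right derivative $u_v$. At $c=C^b_{t-}$ and $v=V(t,S_{t-})$, the process $u(C^b_t,V(t,S_t))$ has drift
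\begin{equation}\label{drift}
u_v\,\partial_tV+\sum_j\lambda^j_t\int_{(0,b^j_t]}\Big(\nu^ju(c+1,v-d)+(1-\nu^j)u(c,v-d)-u(c,v)\Big)F^j_t(dp),
\end{equation}
where $d=d(q^j(b^j_t,p))\in[0,v]$. All the expectations below are finite, because the number of requests is Poisson.

(i) Fix a source and drop its index. We first check that a maximizing bid has $d\le\nu$ for almost every auction it wins. Let $\bar b=\max\{q\in[0,S]:d(q)\le\nu\}$. The claim is clear for bids $b\le\bar b$. If $b>\bar b$, then every auction that $b$ wins with a payment at most $\bar b$ is won by $\bar b$ with the same payment. The other wins of $\bar b$ contribute nonnegative terms to Eq.~\eqref{hjb}, and the other wins of $b$ contribute negative terms. So the latter have probability zero if $b$ is a maximizer.

Take $u(c,v)=\E[g(c+\Pi_v)]$. Then $u_v(c,v)=u(c+1,v)-u(c,v)$, and $u$ is convex in $v$. By Eq.~\eqref{hjb}, the drift \eqref{drift} of the linear-optimal strategy is a sum of integrals of
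$$\gamma(d)=\nu u(c+1,v-d)+(1-\nu)u(c,v-d)-u(c,v)-(\nu-d)u_v(c,v),$$
with $0\le d\le\min(\nu,v)$. The function $\gamma$ is convex and $\gamma(0)=0$. Write $\xi_\nu$ for an independent Bernoulli variable with parameter $\nu$. At the other endpoint,
\begin{align*}
\gamma(\nu)&=\E[g(c+\Pi_{v-\nu}+\xi_\nu)]-\E[g(c+\Pi_v)]&&\text{if }\nu\le v,\\
\gamma(v)&=\E[g(c+\xi_\nu)]-\E[g(c+\Pi_v+\xi_{\nu-v})]&&\text{if }v<\nu.
\end{align*}
Both are nonpositive, since $\xi_\nu$ is the smallest $\mathbb N$-valued variable with mean $\nu$ in the convex order. The process is therefore a supermartingale. It starts at $\E[g(\Pi_n)]$ and ends at $g(C^*_T)$.

(ii) Take $u(c,v)=\E[g(c+\Gamma_v)]$. This function is piecewise linear in $v$. Its slope on $[k\bar\nu,(k+1)\bar\nu]$ is $\E[g(c+\Gamma_{k\bar\nu}+1)-g(c+\Gamma_{k\bar\nu})]$, which is nonpositive and nondecreasing in $k$.

Moving the parameters of two independent Bernoulli variables apart, with their sum fixed, lowers the probability that both equal $1$. It therefore lowers their sum in the convex order. Hence $\Gamma_w+\xi_\nu$ dominates $\Gamma_{w+\nu}$ in the convex order whenever $\nu\le\bar\nu$. The integrand of Eq.~\eqref{drift} is thus at least
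$$u(c,v-d+\nu^j)-u(c,v)\ge(\nu^j-d)\,u_v(c,v).$$
So the drift is at least $u_v\big(\partial_tV+\sum_j\lambda^j_t\int_{(0,b^j_t]}(\nu^j-d)\,dF^j_t\big)$. Both factors are nonpositive, and the process is a submartingale.

(iii) We use $(1+c)^{-1}=\int_0^1(1-s)^cds$. By (i), $\E[(1+C^*_T)^{-1}]\le(1-e^{-n})/n$. Since $1-as\ge(1-\bar\nu s)^{a/\bar\nu}$ for $0\le a\le\bar\nu$, (ii) gives
$$\E[(1+C^b_T)^{-1}]\ge\int_0^1(1-\bar\nu s)^{n/\bar\nu}ds=\frac{1-(1-\bar\nu)^{1+n/\bar\nu}}{n+\bar\nu}\ge\frac{1-e^{-n}}{n+\bar\nu}.$$
Dividing the two bounds proves (iii).
\end{proof}

\subsection{Interpretation and an extremal example}

The quantity $\bar\nu/n$ is the share of a single impression of the best type in the expected outcome of the campaign. The next result shows that bounds (i) and (ii) can be approached in the same market, so that this much can indeed be lost.

\begin{Proposition}\label{pr1}
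Fix $\bar\nu\in(0,1]$ and an integer $k\ge1$. There is a sequence of time-homogeneous Vickrey markets with two sources along which $n\to k\bar\nu$ and, for every convex nonincreasing $g$,
$$\E[g(C^*_T)]\to\E[g(\Pi_{k\bar\nu})],\qquad\inf_b\E[g(C^b_T)]\to\E[g(\Gamma_{k\bar\nu})].$$
The limit of $n\Rr$ along this sequence tends to $\bar\nu$ as $k\to\infty$.
\end{Proposition}

\begin{proof}
Let $\bar S=k$ and let $m\ge2$ be an integer. Source 1 has price $1$ and conversion rate $\bar\nu$. Source 2 has price $1/m$ and conversion rate $(1+1/m)\bar\nu/m$. The expected number of conversions is $\bar\nu$ times the expected spending on source 1, plus $(1+1/m)\bar\nu$ times the expected spending on source 2.

Let both intensities tend to infinity. Then $n\to(1+1/m)k\bar\nu$, so a linear-optimal strategy buys $mk$ impressions from source 2 with probability tending to one. Its count converges to a binomial variable, which converges to $\Pi_{k\bar\nu}$ as $m\to\infty$, together with its mean. Buying from source 1 instead gives $\Gamma_{k\bar\nu}$ in the limit, and Theorem \ref{th1}(ii) shows that this is optimal. A diagonal sequence has the required properties. Along it,
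$$1+\Rr\to\Big(1+\frac1k\Big)\frac{1-e^{-k\bar\nu}}{1-(1-\bar\nu)^{k+1}},$$
which gives the last assertion.
\end{proof}

\section{Audience strategies in Vickrey auctions}

In this section, $\nu^j=1$ and $\phi^j=0$ for all $j$. This is the main setting of \cite{fgl}: the count is the number of impressions, and the KPI is the CPM. We merge the sources into the intensity measure $\mu_t=\sum_j\lambda^j_tF^j_t$. The notation $\lesssim$ hides a numerical constant that does not depend on the market, the budget or the strategy.

\subsection{A vanishing fraction of one impression}

In Proposition \ref{pr1}, two strategies have almost the same mean and different variances. We show that, in the present setting, the mean determines much more.

\begin{Theorem}\label{th2}
For impressions in Vickrey auctions, if $n\ge2$, then
$$\Rr\lesssim n^{-5/4}\sqrt{\log n}.$$
\end{Theorem}

\begin{Theorem}\label{th3}
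For impressions in Vickrey auctions, let $n\ge2$ and let $b$ be any strategy, with shortfall $\ell=n-\E[I^b_T]$. There is a numerical constant $\kappa$ such that
$$\E|I^b_T-I^*_T|\le\ell+\kappa\,n^{1/4}\sqrt{\ell+\log n},$$
where both strategies face the same auctions. If $\ell\le1$, then also $\|I^b_T-I^*_T\|_{L^{5/4}}\lesssim n^{1/4}\sqrt{\log n}$.
\end{Theorem}

In particular, along any sequence of such markets with $n\to\infty$, a shortfall $o(\sqrt n)$ forces $(I^b_T-I^*_T)/\sqrt n\to0$ in $L^1$. Any limit law for $(I_T-n)/\sqrt n$ is then shared by the two strategies, however far both are from the prophet.

\subsection{A relaxed problem}

The function $V$ need not be concave in $S$. We therefore compare all strategies with the solution of a problem in which impressions are divisible.

\subsubsection{Setup of the problem}

Choose $\delta\in(0,\bar S)$ such that the expected number of requests with $p<\delta$ is at most $1$. In the relaxed problem we discard these requests and those with $p>\bar S$. From now on, $\mu_t$ is restricted to $[\delta,\bar S]$, and sums run over the retained requests.

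A \emph{rule} $x$ observes the price of each request and buys a fraction $x_t\in[0,1]$ of it, at cost $x_tp$. It may use the whole past, and it must keep its cash $S^x$ nonnegative. Its count is $I^x_t=\sum_{s\le t}x_s$. To make the value function smooth, we add the terminal reward $\psi(S)=\sqrt{S/\bar S}$. Define $W$ on $[0,T]\times\mathbb R_+$ by $W(T,\cdot)=\psi$ and
\begin{equation}\label{hjbW}
-\partial_tW=\int(W^p-W)\,\mu_t(dp),\qquad W^p(t,S)=\max_{0\le x\le\min(1,S/p)}\big(x+W(t,S-xp)\big).
\end{equation}

\begin{Lemma}\label{reg}
The function $W(t,\cdot)$ is continuous, increasing and strictly concave, and it vanishes at $0$. It is differentiable on $(0,\infty)$, and $y=\partial_SW$ exceeds $\psi'$ by a bounded nonnegative function. For $S>0$, the maximizer $\hat x$ in Eq.~\eqref{hjbW} is unique, is nondecreasing in $S$, and leaves positive cash. With the convention $y=+\infty$ for $S\le0$,
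\begin{equation}\label{median}
y^p(t,S):=\partial_SW^p(t,S)=y(t,S-\hat xp)=\med\{y(t,S),\,1/p,\,y(t,S-p)\}.
\end{equation}
Moreover, $\hat x=1$ if $py^p<1$, $\hat x=0$ if $py^p>1$, and $-\partial_ty=\int(y^p-y)\,\mu_t(dp)$.
\end{Lemma}

The proof is in the appendix. We set
$$A=W^p-W\in[0,1],\qquad\zeta=y^p-y\in[0,1/p],\qquad W_0=W(0,\bar S)\ge1,\qquad G=1+\log W_0 .$$
Let $\hat S$ and $\hat I$ be the cash and the count of the rule $\hat x$. By Lemma \ref{reg}, the marginal value of cash
$$Y_t=y(t,\hat S_t)$$
is a martingale: up to its initial value, it is the compensated sum of the jumps $\zeta$. It stays between $\psi'(\bar S)$ and $\max(Y_0,1/\delta)$. By concavity, $Y_0\bar S\le W_0$.

We use two elementary formulas. If $D$ is adapted and changes only at requests, then
\begin{equation}\label{ibp}
Y_tD_t=Y_0D_0+\int_0^tD_{s-}\,dY_s+\sum_{s\le t}Y_s\,\Delta D_s .
\end{equation}
Next, let $U$ be the sum of a compensated sum of jumps $N$ and of a process that changes only at requests. If $h$ is convex or concave and locally Lipschitz, then
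\begin{equation}\label{ito}
\begin{split}
h(U_t)=h(U_0)+\int_0^th'(U_-)\,dN&+\sum_{s\le t}\big[h(U_-+\Delta N)-h(U_-)-h'(U_-)\Delta N\big]\\
&+\sum_{s\le t}\big[h(U)-h(U_-+\Delta N)\big].
\end{split}
\end{equation}
In all our uses, the integrands and the jumps of the martingales are bounded, so the stochastic integrals have mean zero.

\subsubsection{Comparing a rule with the optimal one}

For any rule $x$, Eq.~\eqref{hjbW} gives
\begin{equation}\label{doob}
I^x_t+W(t,S^x_t)=W_0+M^x_t-\Lambda^x_t .
\end{equation}
Here $M^x$ is the compensated sum of the jumps $A(t,S^x_{t-},p)$, and $\Lambda^x$ is the sum of the nonnegative terms $W^p(t,S^x_{t-})-x_t-W(t,S^x_t)$. In particular $\Lambda^{\hat x}=0$. Each jump of $M^x$ is at most $x_t+\Delta\Lambda^x_t$, so
\begin{equation}\label{var}
\E[(M^x_T)^2]\le\E\sum\Delta M^x\le\E[I^x_T+\Lambda^x_T]\le W_0 .
\end{equation}

For $S>0$ and $S+u\ge0$, the gap between $W$ and its tangent is
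$$B(t,S,u)=W(t,S)+y(t,S)\,u-W(t,S+u)\ge0 .$$

\begin{Lemma}\label{sub}
For a rule $x$, let $D=S^x-\hat S$, $N^x=\int D_-\,dY-(M^x-M^{\hat x})$ and $X^x=N^x+\Lambda^x$. Then $X^x$ is a submartingale, $X^x_t\ge B(t,\hat S_t,D_t)\ge0$, and $X^x_{t-}+\Delta N^x_t\ge0$.
\end{Lemma}

\begin{proof}
The process $N^x$ is a martingale and $\Lambda^x$ is nondecreasing. Since $\Delta D=(\hat x-x)p$, Eqs.~\eqref{ibp} and \eqref{doob} give
$$X^x_t=B(t,\hat S_t,D_t)+\sum_{s\le t}(\hat x_s-x_s)(1-pY_s).$$
At a request we have $Y_s=y^p(s,\hat S_{s-})$, so each term of the sum is nonnegative by Lemma \ref{reg}. Finally, $B(t,\hat S_{t-},D_{t-})+\Delta N^x_t$ is the corresponding gap for the concave function $W^p$. It is therefore nonnegative.
\end{proof}

\subsubsection{The value of divisibility}

\begin{Lemma}\label{round}
We have $W_0\le n+1+G$. Hence, for $n\ge2$, $W_0\le4n$ and $G\lesssim\log n$.
\end{Lemma}

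\begin{proof}
We round $\hat x$ to a rule $x$ with values in $\{0,1\}$. Let $D=S^x-\hat S$. If $\hat x_t\in\{0,1\}$, set $x_t=\hat x_t$. Otherwise, buy the impression if and only if $D_{t-}\ge(1-\hat x_t)p$. Then $D\ge0$, so $x$ respects the budget.

Let $P_t$ be the maximum of $1/Y_0$ and of the prices of the requests up to time $t$ with $0<\hat x<1$. When $D$ increases, its new value is below the current price. Thus $D\le P$. The processes $D$, $P$ and $\hat I-I^x$ move only when $0<\hat x_t<1$, and then $Y_t=1/p$. Using Eq.~\eqref{ibp} twice,
\begin{align*}
\E[\hat I_T-I^x_T]=\E\sum Y_t\Delta D_t=\E[Y_TD_T]&\le\E[Y_TP_T]=1+\E\sum\frac{\Delta P_t}{P_t}\\
&\le1+\log\max(1,Y_0\bar S)\le G .
\end{align*}
In Vickrey auctions, the right-hand side of Eq.~\eqref{hjb} is the integral of $(1-d(p))^+$ over $p\le S$. So $I^x_t+V(t,S^x_t)$ is a supermartingale, even though $x$ sees the price before deciding. Hence $\E[I^x_T]\le n$, and $W_0=\E[\hat I_T+\psi(\hat S_T)]\le n+G+1$. The last assertion follows from $\log W_0\le W_0/e$.
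\end{proof}

\subsection{Two estimates on the marginal value of cash}

The first estimate bounds the sum of the products $p\zeta$ along the path of $\hat x$. We split this sum into
$$R_0=\sum p\zeta\,\mathbf 1_{\{\hat x\le1/4\}},\qquad R_1=\sum p\zeta\,\mathbf 1_{\{\hat x>1/4\}} .$$

\begin{Lemma}\label{jumps}
We have $\E[R_0]\le2G$ and $\E[R_1^2]\lesssim W_0$.
\end{Lemma}

\begin{proof}
Fix $u\in(0,\bar S]$. We apply Eq.~\eqref{ito} to $U_t=y(t,\hat S_t+u)$ and $h=\min(\cdot,1/u)$, with $N$ the compensated sum of the jumps $\zeta(t,\hat S_{t-}+u,p)$. At a request, write $S=\hat S_{t-}$ and omit $t$. Then
$$U_-+\Delta N=y^p(S+u)\ge y(S+u-\hat xp)=U,$$
because the maximizer is nondecreasing in the cash. Since $h$ is concave and nonnegative,
\begin{equation}\label{drop}
\E\sum\big[h(y^p(S+u))-h(y(S+u-\hat xp))\big]\le h(U_0)\le\min(Y_0,1/u),
\end{equation}
and all the terms of the sum are nonnegative.

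Consider a request with $\zeta>0$ and $\hat x\le1/4$. Then $0<\hat x<1$, so $y(S-\hat xp)=1/p=y(S)+\zeta$. For $u\in[p/4,3p/4]$, Eq.~\eqref{median} gives $y^p(S+u)=1/p\le1/u$, while $y(S+u-\hat xp)\le y(S)$. The corresponding term of Eq.~\eqref{drop} is therefore at least $\zeta$. Integrating in $u$,
$$\tfrac12\E[R_0]\le\int_0^{\bar S}\min(Y_0,1/u)\,du\le G .$$

For $R_1$, we apply Eq.~\eqref{ito} to $\sqrt Y$. At a jump,
$$\sqrt{Y_-}+\frac{\zeta}{2\sqrt{Y_-}}-\sqrt Y=\frac{(\sqrt Y-\sqrt{Y_-})^2}{2\sqrt{Y_-}}\ge\frac{\zeta^2}{8Y^{3/2}},$$
so $\E\sum\zeta^2Y^{-3/2}\le8\sqrt{Y_0}$. When $\hat x>0$ we have $pY\le1$, hence $\hat x^2p^2Y^{3/2}\le\hat x\sqrt p$. By the Cauchy--Schwarz inequality,
$$\Big(\E\sum\hat xp\zeta\Big)^2\le8\,\E\sum\hat x\sqrt{Y_0p}\le4\,\E\sum\hat x(1+Y_0p)\le4\big(\E[\hat I_T]+Y_0\bar S\big)\le8W_0 .$$
Thus $\E[R_1]\le4\sqrt{8W_0}$. The same argument can be started from any later state, where $W(t,\hat S_t)\le W_0$. So $4\sqrt{8W_0}$ also bounds the conditional expectation of the part of $R_1$ that follows any given request. Each term of $R_1$ is at most $1$. Expanding the square gives $\E[R_1^2]\le(1+8\sqrt{8W_0})\,\E[R_1]\lesssim W_0$.
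\end{proof}

The second estimate is deterministic. It compares the gains that one request brings to two traders with different amounts of cash.

\begin{Lemma}\label{point}
Fix $t$, $p$, $S>0$ and $u$ with $S+3u\ge0$. Let $a=A(t,S+u,p)-A(t,S,p)$, $\zeta=\zeta(t,S,p)$ and $\beta=B(t,S,3u)$. Then
$$a^2\le4\min\big((\zeta u-a)^2,1\big)+2(1+\beta)\,p\zeta .$$
\end{Lemma}

\begin{proof}
We have $|a|\le1$. If $|a|\le2|\zeta u-a|$, the first term suffices. Otherwise $|a|\le2\zeta|u|$. If in addition $|u|\le p$, then $a^2\le|a|\le2p\zeta$.

It remains to treat the case $|a|\le2\zeta|u|$ and $|u|>p$. Note that $|a|$ is the integral of $y^p-y$ between $S$ and $S+u$, and that $y^p(s)\le y(s-p)$.

If $u>p$, we also use $y^p\le y(S)+\zeta$ on $[S,S+p]$. This gives
$$|a|\le p\,(y(S)+\zeta)-\int_{S+u-p}^{S+u}y\le p\zeta+p\big(y(S)-y(S+u)\big),$$
while $\beta=\int_0^{3u}(y(S)-y(S+s))\,ds\ge2u\,(y(S)-y(S+u))$.

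If $u<-p$, then
$$|a|\le\int_{S+u-p}^{S+u}y-\int_{S-p}^{S}y\le p\big(y(S+2u)-y(S)\big),$$
while $\beta=\int_0^{3|u|}(y(S-s)-y(S))\,ds\ge|u|\,(y(S+2u)-y(S))$.

In both cases $|a|\le p\zeta+p\beta/|u|$. We multiply by $|a|$, and use $|a|\le1$ in the first term and $|a|\le2\zeta|u|$ in the second. This yields $a^2\le(1+2\beta)p\zeta$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $x$ be the rule that buys the retained requests won by $b$. The difference $I^b_T-I^x_T$ lies between $0$ and a Poisson variable with mean at most $1$. By Eq.~\eqref{doob} and Lemma \ref{round},
$$\E[\Lambda^x_T]\le W_0-\E[I^x_T]\le\bar\ell:=\ell+2+G .$$
We introduce the intermediate rule $x'=\hat x+(x-\hat x)/3$, where $\hat x$ is evaluated along its own path. Its cash and its count are the same convex combination of those of $\hat x$ and $x$. Since $\psi$ is concave, $\E[\Lambda^{x'}_T]\le\bar\ell/3$. With $Z=M^{x'}-M^{\hat x}$, Eq.~\eqref{doob} gives
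\begin{equation}\label{diff}
|I^x_T-\hat I_T|=3|I^{x'}_T-\hat I_T|\le3|Z_T|+3\Lambda^{x'}_T+3 .
\end{equation}

\emph{Localization.} Let $H=\sup_t\max(X^x_t,X^{x'}_t)$. By Lemma \ref{sub} and Doob's inequality, for every $\rho>0$,
\begin{equation}\label{weak}
\Pp(H>\rho)\le2\bar\ell/\rho,\qquad\text{hence}\qquad\E[\min(H,\rho)^2]\le4\bar\ell\rho .
\end{equation}
Fix $\rho\ge1$. Let $\sigma$ be the first time at which $X^x$ or $X^{x'}$ exceeds $\rho$, or $T$ if there is no such time.

\emph{The jumps of $Z$.} At a request $t\le\sigma$, apply Lemma \ref{point} with $S=\hat S_{t-}$ and $u=S^{x'}_{t-}-\hat S_{t-}$, so that $S+3u=S^x_{t-}\ge0$. Then $a=\Delta Z_t$ and $\zeta u-a=\Delta N^{x'}_t$. By Lemma \ref{sub}, $\beta\le X^x_{t-}\le\min(H,\rho)$. Therefore
\begin{equation}\label{qv}
\E[Z_\sigma^2]\le4\,\E\sum_{t\le\sigma}\min\big((\Delta N^{x'}_t)^2,1\big)+2\,\E\big[(1+\min(H,\rho))(R_0+R_1)\big].
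\end{equation}

To bound the first term, let $h(z)=z^2$ on $[0,\rho+1]$, continued by its tangent beyond $\rho+1$. For $0\le z\le\rho$ and $z+w\ge0$, we have $h(z+w)-h(z)-h'(z)w\ge\min(w^2,1)$. We apply Eq.~\eqref{ito} to $X^{x'}$. The last sum there is nonnegative, by Lemma \ref{sub} and because $h$ is nondecreasing. Hence
$$\E\sum_{t\le\sigma}\min\big((\Delta N^{x'}_t)^2,1\big)\le\E[h(X^{x'}_\sigma)]\le2(\rho+1)\,\E[X^{x'}_\sigma]\le2(\rho+1)\bar\ell .$$
By Lemma \ref{jumps}, Eq.~\eqref{weak} and the Cauchy--Schwarz inequality, the second term of Eq.~\eqref{qv} is $\lesssim\rho G+\sqrt{\rho\bar\ell W_0}$. Since $G\le\bar\ell$, we obtain
$$\E[Z_\sigma^2]\lesssim\rho\bar\ell+\sqrt{\rho\bar\ell W_0}.$$
Eq.~\eqref{var} also gives $\E[Z_\sigma^2]\le4W_0$. Using the first bound when $\rho\bar\ell\le W_0$ and the second otherwise, we find $\E[Z_\sigma^2]\lesssim\sqrt{\rho\bar\ell W_0}$ in all cases.

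\emph{The tail of $Z_T$.} For $s\ge1$, choose $\rho=\bar\ell s^{4/3}$. Then
$$\Pp\big(|Z_T|>s\,\bar\ell^{1/2}W_0^{1/4}\big)\le\Pp(H>\rho)+\frac{\E[Z_\sigma^2]}{s^2\,\bar\ell\sqrt{W_0}}\lesssim s^{-4/3}.$$
As $5/4<4/3$, it follows that $\|Z_T\|_{L^{5/4}}\lesssim\bar\ell^{1/2}W_0^{1/4}$.

\emph{Conclusion.} By Eq.~\eqref{diff}, $\E|I^b_T-\hat I_T|\le\bar\ell+4+3\E|Z_T|$. By Lemma \ref{round}, this is at most $\ell$ plus a numerical multiple of $n^{1/4}\sqrt{\ell+\log n}$. The same bound holds for the linear-optimal strategy with $\ell=0$. The triangle inequality gives the first assertion.

For the second, write $\Lambda=\Lambda^{x'}_T$. Eq.~\eqref{doob} gives $0\le\Lambda\le W_0+M^{x'}_T$. With Eq.~\eqref{var}, this yields $\E[\Lambda^2]\le W_0\bar\ell+\sqrt{W_0\,\E[\Lambda^2]}$, and so $\E[\Lambda^2]\lesssim W_0\bar\ell$. By interpolation,
$$\|\Lambda\|_{L^{5/4}}\le\|\Lambda\|_{L^1}^{3/5}\|\Lambda\|_{L^2}^{2/5}\lesssim\bar\ell^{4/5}W_0^{1/5}.$$
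When $\ell\le1$, this is $\lesssim n^{1/4}\sqrt{\log n}$. We conclude with Eq.~\eqref{diff} and the triangle inequality, as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
It is enough to consider strategies $b$ whose expected CPM is at most that of the linear-optimal strategy. For these, Jensen's inequality and Theorem \ref{th1}(i) give
$$\frac1{1+\E[I^b_T]}\le\E\Big[\frac1{1+I^*_T}\Big]\le\frac1n ,$$
so the shortfall $\ell$ is at most $1$.

Let $w(i)=(1+i)^{-2}$. By convexity, and because $\E[I^b_T-I^*_T]\le0$,
\begin{align*}
\E\Big[\frac1{1+I^*_T}-\frac1{1+I^b_T}\Big]&\le\E\big[w(I^*_T)(I^b_T-I^*_T)\big]\\
&\le\E\big[(w(I^*_T)-w(n))(I^b_T-I^*_T)\big]\le\|w(I^*_T)-w(n)\|_{L^5}\,\|I^b_T-I^*_T\|_{L^{5/4}} .
\end{align*}
We have
$$|w(i)-w(n)|=|i-n|\Big(\frac1{(1+i)(1+n)^2}+\frac1{(1+i)^2(1+n)}\Big).$$
Theorem \ref{th1}(i) gives $\E[(I^*_T-n)^{10}]\lesssim n^5$, and $\E[(1+I^*_T)^{-k}]\le\E[(1+\Pi_n)^{-k}]\le k!\,n^{-k}$ for every integer $k\ge1$. By the Cauchy--Schwarz inequality, $\|w(I^*_T)-w(n)\|_{L^5}\lesssim n^{-5/2}$.

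By Theorem \ref{th3}, the difference of the two expectations is thus $\lesssim n^{-9/4}\sqrt{\log n}$. The denominator of $\Rr$ is at least $1/(1+n)$, by Jensen's inequality, and the result follows.
\end{proof}

\section{Discussion about the results}

\subsection{The exponent $5/4$}\label{sec:sharp}

Moving $L$ units of cash from one part of the day to another can cost only about $L^2/\sqrt n$ impressions on average. For $L$ of order $n^{1/4}$, this is less than the value of the cash left over by rounding. Two plans that far apart can therefore have the same mean.

\begin{Proposition}\label{pr2}
There is a sequence of Vickrey markets, with all conversion rates equal to $1$ and with $n\to\infty$, along which $\Rr\gtrsim n^{-5/4}$. Each market has two sources with fixed prices, active at different times. In each there is also a strategy with shortfall at most $1$ and $\E|I^b_T-I^*_T|\gtrsim n^{1/4}$.
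\end{Proposition}

\begin{proof}
Let $L$ be a large integer and $\bar S=r=36L^4$. During the first half of $[0,T]$, all prices equal $p=2+1/L$. During the second half they equal $1$, and the number $\Pi$ of requests has mean $m$. A trader who buys $i$ impressions in the first half can reach the expected total
$$\varphi(i)=i+\E\big[\min(\Pi,\,r-2i-\lceil i/L\rceil)\big],$$
and no more. Let $q_s=\Pp(\Pi\ge s)$. Then $\varphi(0)-\varphi(L)=\sum_{s=r-2L}^rq_s-L$. This is continuous and strictly increasing in $m$, and we first choose $m$ so that it vanishes.

For this choice, $q_r\le L/(2L+1)\le q_{r-2L}$. Since $L=o(\sqrt r)$, the central limit theorem gives $m=r+o(\sqrt r)$. For large $L$, all the atoms of $\Pi$ are then at most $1/(2\sqrt r)=1/(12L^2)$, so
$$q_{r-2L}\le\frac L{2L+1}+\frac1{6L}<\frac12 .$$
Hence $\varphi(i+1)-\varphi(i)=1-q_{r-2i-1}-q_{r-2i-2}>0$ for $1\le i<L$. Next, $\varphi$ lies below the concave function $z\mapsto z+\E[\min(\Pi,r-pz)]$. This function equals $\varphi(0)$ at $0$ and at $L$, and it is not constant in between. So $\varphi(i)<\varphi(0)$ for $i>L$. The maximizers of $\varphi$ are thus exactly $0$ and $L$.

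With $r'=r-2L-1$, the corresponding counts are $I_0=\min(\Pi,r)$ and $I_1=L+\min(\Pi,r')$. They have the same mean, and $I_1-I_0=L$ when $\Pi\le r'$. With $w(i)=(1+i)^{-2}$, convexity gives
\begin{align*}
\E\Big[\frac1{1+I_0}-\frac1{1+I_1}\Big]&\ge\E\big[w(I_1)(I_1-I_0)\big]=\E\big[(w(I_1)-w(L+r'))(I_1-I_0)\big]\\
&\ge\frac{2L}{r^3}\,\E[(r'-\Pi)^+]\gtrsim Lr^{-5/2}.
\end{align*}
We also have $\E|I_1-I_0|\ge L\,\Pp(\Pi\le r')\gtrsim L$.

Now increase $m$ slightly. The only maximizer of $\varphi$ becomes $0$, so $I^*_T=I_0$ almost surely and $n\sim r$. If the intensity in the first half is large enough, the strategy that tries to buy $L$ impressions there obtains $I_1$ with probability as close to one as we wish. The two estimates above then persist, and its shortfall is at most $1$. The denominator of $\Rr$ is at most $1/n$, so $\Rr\gtrsim Lr^{-3/2}\gtrsim n^{-5/4}$.
\end{proof}

In these markets, a prophet buys $\lfloor(r-\Pi)^+/p\rfloor$ more impressions than the linear-optimal strategy, which is of order $\sqrt n$ on average. This is why Theorem \ref{th3} cannot be obtained by comparing both strategies with the prophet.

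\subsection{First-price auctions}

Theorem \ref{th2} depends on the payment rule. In a first-price auction, a high bid gives up the windfalls of cheap requests in exchange for a steadier supply. This can halve the variance without changing the mean.

\begin{Proposition}\label{pr3}
There is a sequence of time-homogeneous first-price markets, with one source, conversion rate $1$ and $n\to\infty$, along which $\liminf n\Rr\ge1/4$.
\end{Proposition}

\begin{proof}
Let $k$ be a large integer, $h=k+k^{2/3}$, $T=1$ and $\bar S=2k+\frac12$. Requests with prices $\eta$, $1$ and $2$ arrive at rates $h$, $h-\varepsilon$ and $\eta^{-2}$. We let $\eta\to0$, then $\varepsilon\to0$, then $k\to\infty$, and take a diagonal sequence.

Consider any strategy. Let $N_0$, $N_1$ and $N_2$ count its wins with bids in $[0,1)$, $[1,2)$ and $[2,\infty)$. Let $\theta$ be the expected time it spends bidding in $[1,2)$. The budget forces $N_1+2N_2\le2k$, so
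$$I_T\le k+N_0+\tfrac12N_1,\qquad\E[I_T]\le k+h(1-\theta)+\big(h-\tfrac\varepsilon2\big)\theta=k+h-\tfrac\varepsilon2\,\theta .$$
Bidding $\eta$ until time $1-\eta$ and then bidding $2$, as long as cash permits, achieves $k+h$ in the limit $\eta\to0$. So $n\to k+h$, and the linear-optimal strategy has $\theta\to0$ and $\E[N_1]\to0$. The count $N_0$ is at most the number $\Pi_h$ of requests with price $\eta$. Thus $k+\Pi_h+\frac12N_1-I^*_T$ is nonnegative and its mean tends to zero. It follows that $I^*_T$ converges in law to $I_0=k+\Pi_h$.

Another strategy bids $1$ until it has won $2k$ times, at a time $\tau$, and then bids $\eta$. In the limit $\eta,\varepsilon\to0$, the time $\tau$ is that of the $2k$-th point of a Poisson process with rate $2h$. On $\{\tau\le1\}$, the limiting count $I_1$ is $2k$ plus a Poisson variable with conditional mean $h(1-\tau)$. The probability that $\tau>1$ decays faster than any power of $k$. With $n=k+h\sim2k$, we get
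$$\E[I_1]=n+o(1),\qquad\E[(I_1-n)^2]=h^2\,\frac{2k}{(2h)^2}+(h-k)+o(1)\sim\frac k2 .$$
We now use the identity
$$\frac1{1+i}=\frac1{1+n}-\frac{i-n}{(1+n)^2}+\frac1{(1+n)^2}\cdot\frac{(i-n)^2}{1+i}.$$
For $i=I_0$, the last factor has mean at least $\frac12-o(1)$, by the central limit theorem and Fatou's lemma. For $i=I_1$, its mean is at most $\frac14+o(1)$, because $I_1\ge2k$ on $\{\tau\le1\}$. So $\E[(1+I_0)^{-1}]-\E[(1+I_1)^{-1}]\ge(\frac14-o(1))n^{-2}$. The denominator of $\Rr$ is at most $1/n$, which concludes the proof.
\end{proof}

\section*{Conclusion}

We have put a price on the recommendation of \cite{fgl} to replace cost ratios by expected counts, for the ratio $\bar S/(1+C_T)$ under a hard budget.

First, in all the formats considered and for all price distributions, the relative loss is at most the share of one impression of the best type. Two sources with different conversion rates make this bound asymptotically exact.

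Second, for impressions in Vickrey auctions, the worst-case relative loss over time-dependent markets is $n^{-5/4}$ up to a factor $\sqrt{\log n}$. The reason is that all nearly optimal strategies deliver nearly the same count on the same auctions. In first-price auctions, the worst case is of order $1/n$.

Two questions remain open. We do not know whether the logarithm in Theorem \ref{th2} can be removed. Also, the markets of Proposition \ref{pr2} depend on time. Theorem \ref{th2} applies to time-homogeneous Vickrey markets, but we have not shown that its exponent is optimal within that smaller class.

\section*{Appendix: Regularity of the relaxed value function}

We prove Lemma \ref{reg}. Let $\mathcal C$ be the cone of continuous, nondecreasing and concave functions on $\mathbb R_+$ that vanish at $0$. The map $W\mapsto W^p$ is the sup-convolution with the function $z\mapsto z/p$ on $[0,p]$. It preserves $\mathcal C$, it is $1$-Lipschitz for the uniform distance, and it satisfies $0\le W^p-W\le1$ on $\mathcal C$.

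With $m(t,s)=\int_t^s\mu_r([\delta,\bar S])\,dr$, Eq.~\eqref{hjbW} is equivalent to
$$W(t,\cdot)=e^{-m(t,T)}\psi+\int_t^Te^{-m(t,s)}\int W^p(s,\cdot)\,\mu_s(dp)\,ds .$$
The right-hand side is a contraction, with constant $1-e^{-m(0,T)}$, on the $\mathcal C$-valued functions at a bounded distance from $\psi$. This defines $W$. Because of the first term, $W(t,\cdot)$ is increasing and strictly concave, and its slope at $0$ is infinite.

The sup-convolution inserts into the graph of $W(t,\cdot)$ a segment of horizontal length $p$ and slope $1/p$. So the one-sided derivatives $y_\pm$ of $W$ and $y^p_\pm$ of $W^p$ satisfy
$$y^p_\pm(t,S)=\med\{y_\pm(t,S),\,1/p,\,y_\pm(t,S-p)\},\qquad S>0,$$
with $y_\pm=+\infty$ on $(-\infty,0]$. Locally bounded families of concave functions are uniformly Lipschitz near any $S>0$. We may therefore take one-sided derivatives in the integrated form of Eq.~\eqref{hjbW}:
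$$y_\pm(t,S)=\psi'(S)+\int_t^T\!\!\int\big(y^p_\pm-y_\pm\big)(s,S)\,\mu_s(dp)\,ds .$$
The integrand lies in $[0,1/\delta]$. So $y_\pm-\psi'$ is nonnegative and bounded, and $y_--y_+$ is bounded on $(0,\infty)$. Since the median is $1$-Lipschitz, Gronwall's lemma gives $y_-=y_+$.

Finally, let $s_p\in(0,\infty]$ be the point where $y(t,\cdot)$ crosses $1/p$. The first-order condition gives $\hat xp=\med\{0,\,S-s_p,\,p\}$, and the remaining assertions follow from this formula. \qed

\end{document}
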